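# Sensor selection for detecting deviations hidden in a crowd

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known number of agents promise to follow the same itinerary, and the beam and occupancy sensors watching them cannot tell one agent from another. Which broken promises can still be detected? We show that, when the crowd may be arbitrarily large, the order and timing of sensor readings are of no help. Either a test on counters and occupancy flags exposes a given deviation in every crowd, or some crowd hides it perfectly. In the second case no statistical test has asymptotic power, even if the compliant agents move independently at random. This last statement assumes that their routes and timings have full support and that the deviants' timings have a density.

We also characterize the itineraries that can be protected against two deviants, and show that the smallest concealing crowd has worst-case size $2^{\Theta(N)}$, where $N$ is the number of states of the product automaton. Minimal sensor selection is PSPACE-complete for a given crowd size. For crowds of all sizes it is $\Sigma_2^p$-complete against one deviant, but only NP-complete against arbitrarily many.

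## I. Introduction

Sensors that monitor movement seldom have just one agent to watch. A warehouse runs a fleet of robots, a museum admits many visitors, and birds migrate in flocks. Simple sensors report that something crossed a doorway, or that a room is occupied, without saying who was responsible.

Our starting point is the work of Rahmani, Shell, and O'Kane [1]. Their agent declares a regular language of walks, called its itinerary. They seek the fewest sensors whose readings always reveal whether it kept to that itinerary, and they prove the decision problem NP-complete.

We ask what becomes of this guarantee when many agents share the itinerary. Other agents can do two kinds of harm. They can supply the readings that a deviant should have produced, and they can hold an occupancy sensor on while the deviant passes unseen. Theorem 1 identifies exactly what survives:

- the number of times each beam reading occurred, modulo an integer lattice determined by the itinerary;
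- for each occupancy sensor, whether it was ever on and whether it is on at the end.

This characterization leads to the following classification of the decision problems.

| Crowd size | Deviants | Testing a selection | Minimal selection |
|---|---|---|---|
| one [1] | one | in P | NP-complete |
| given in the input | any fixed bound, or unbounded | PSPACE-complete | PSPACE-complete |
| all sizes | one | coNP-complete | $\Sigma_2^p$-complete |
| all sizes | unbounded | in P | NP-complete |

Section III sets up the problem, and Section IV proves the structural results. Section V treats the hard cases, and Section VI treats the last row by linear programming. Section VII works through two examples.

## II. Related Work

Yu and LaValle [2] check one agent's story against a given sensor record, and they allow other agents to be present. Here every agent is subject to the itinerary, and the sensors must suffice for every record. Erickson et al. [3] use beams to count anonymous bodies. The model of [1] has been extended with privacy constraints by Phatak and Shell [4], and with sensor tampering by Rahmani, Ahadi, and Fu [5]. Both extensions concern a single agent.

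The closest techniques come from parameterized verification. Two crowds producing the same beam readings form a rendez-vous protocol, in which a lone deviant acts as a leader. With a leader, the cut-off problem for general protocols is as hard as Petri net reachability [6]. Balasubramanian, Esparza, and Raskin [7] show that it is polynomial without a leader, using continuous Petri nets [8], and NP-complete for symmetric protocols with a leader.

Our Lemma 1 shares the idea of their Insertion Lemma, that spare agents can realize an integer solution with negative entries. For beams alone, continuous Petri nets also offer another route to a polynomial test against unboundedly many deviants. Our protocols, however, are not symmetric in the sense of [7], and occupancy sensors are zero tests, which these models lack. What we exploit is that both crowds have the same compliant walks available.

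We borrow three further ideas. Lemma 2 is a standard averaging of likelihood ratios, akin to privacy amplification by shuffling [9]. Lemma 3 uses the Steinitz lemma in the manner of Eisenbrand and Weismantel [10]. The pruning in Section VI follows the zero-cycle algorithm of Kosaraju and Sullivan [11].

## III. Definitions and Problem Statement

### A. Modeling the environment and the itinerary

As in [1], a *world graph* $\mathcal G$ is a finite directed multigraph $(V,E)$ with an initial vertex $v_0$ and a set $S$ of sensors. Distinct sensors have disjoint sets of events, and each edge $e$ carries a set $\lambda(e)$ of events. A *walk* is a finite, possibly empty, sequence of consecutive edges starting at $v_0$.

The *itinerary* is a DFA $\mathcal I$ over $E$. A walk is *compliant* if $\mathcal I$ accepts it, and *deviant* otherwise. We assume that a compliant walk exists, and fix a shortest one, $r_0$.

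Let $\mathcal P$ be the reachable part of the product of $\mathcal G$ and $\mathcal I$, with initial state $p_0$ and $N$ states. Walks correspond to paths from $p_0$ in $\mathcal P$. A walk is compliant exactly when its path ends in an accepting state.

The input declares each sensor to be of one of two kinds.

- A *traversal sensor* emits its events in $\lambda(e)$ whenever any agent crosses $e$. A *beam* is a traversal sensor with one event. As in [1], it may guard several edges.
- An *occupancy sensor* $o$ has a region $R_o\subseteq V$ and is on exactly when some agent is in $R_o$. Its events report switching on and off.

Fix a selection $M\subseteq S$. The *symbol* of $e$ is the set of events in $\lambda(e)$ that belong to selected traversal sensors. The edge is *silent* if this set is empty. Let $\Sigma$ be the set of nonempty symbols.

### B. Crowds and their logs

**Definition 1 (Crowd and log).** A *crowd* is a tuple of walks, one per agent. A *schedule* gives their steps distinct times in $(0,1)$, increasing along each walk. Agents wait between steps and remain where their walks end. The *log* consists of the times and symbols of the non-silent steps, together with the state of each selected occupancy sensor as a function of time. Two crowds of equal size are *confusable* if they have schedules with the same log.

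Write $X+C$ for the union of two crowds. Its log is determined by the logs of its parts: merge the symbols, and take the disjunction of the occupancy states. Hence adding the same agents to two confusable crowds leaves them confusable. Also, the log under $M$ determines the log under any subset of $M$.

### C. Example: Two corridors

Two one-way corridors leave $v_0$. The only compliant walk traverses the first, crossing beam $a$ and then beam $b$. The second corridor crosses $b$ and then $a$.

These beams expose every deviation of a single agent. With two agents, however, the readings $abab$ are ambiguous. They may come from two compliant agents, or from a deviant whose $ba$ falls between a compliant agent's $a$ and $b$.

### D. Itinerary validation in a crowd

**Definition 2 (Certifying selection).** The selection $M$ is *$(n,t)$-certifying* if no crowd of $n$ walks, at least one and at most $t$ of them deviant, is confusable with a crowd of $n$ compliant walks. We write $t=\infty$ when the number of deviants is unrestricted, and $n=\infty$ when the condition holds for every crowd size.

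The observer always knows the actual size of the crowd. The case $(1,1)$ is the definition of [1].

> **Decision Problem: Minimal sensor selection to validate a crowd, MSSVC$(n,t)$**
>
> *Input:* A world graph $\mathcal G$, an itinerary DFA $\mathcal I$, and an integer $k$.
>
> *Output:* Yes if some $(n,t)$-certifying selection has at most $k$ sensors, and No otherwise.

## IV. Tallies and the Itinerary Lattice

### A. The tally test

The *tally* $\psi(r)\in\mathbb Z^\Sigma$ of a sequence of edges counts the occurrences of each symbol. The tally of a crowd is the sum of the tallies of its walks. The *itinerary lattice* $\Lambda$ is the subgroup of $\mathbb Z^\Sigma$ generated by the differences $\psi(r)-\psi(r')$ for compliant $r,r'$.

Call a walk *quiet* if the following hold for every selected occupancy sensor $o$:

- if the walk visits $R_o$, then some compliant walk visits $R_o$;
- if the walk ends in $R_o$, then some compliant walk ends in $R_o$.

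**Definition 3 (Balanced walks).** Walks $r_1,\dots,r_t$ are *balanced* if they are all quiet and
$$\sum_{i=1}^t\bigl(\psi(r_i)-\psi(r_0)\bigr)\in\Lambda .$$

Compliant crowds are balanced, and adding compliant walks does not change whether a crowd is balanced. Moreover, balance can be read from the log. One needs only the crowd's size, its tally, and which occupancy sensors were ever on or are on at the end. We call this check the *tally test*.

The next lemma shows that extra agents erase all other evidence. A *script* for two crowds assigns their steps to a finite sequence of slots. Each slot holds at most one step of each crowd, and the order of each walk is respected. Giving the slots increasing times in $(0,1)$ schedules both crowds.

**Lemma 1.** *Let $X$ be a crowd of quiet walks with $\ell$ non-silent steps. Let $X'$ be a compliant crowd of the same size and tally. There is a nonempty compliant crowd $C$ of at most $\ell+N$ walks such that $X+C$ and $X'+C$ are confusable.*

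*More precisely, for any interleaving of the walks of $X$, some script for $X+C$ and $X'+C$ follows that interleaving and gives equal logs for every increasing choice of slot times.*

*Proof.* The crowd $C$ consists of guards and relays.

For each vertex $v$ visited by some compliant walk, take one *guard*. If some compliant walk ends at $v$, the guard follows such a walk and its *post* is the end of that walk. Otherwise it follows a compliant walk through $v$, and its post is a visit to $v$. There are at most $N$ guards, including one for $v_0$.

For each occurrence of a symbol $a$ in $X$, take one *relay*. It follows a compliant walk in which one step with symbol $a$ is marked. Such a walk exists because $a$ occurs in $X'$.

The script has four phases.

1. Identically in both crowds, the guards go to their posts and the relays advance to just before their marked steps.
2. In the first crowd, $X$ moves in the given interleaving. Whenever it emits a symbol, an unused relay for that symbol takes its marked step in the second crowd, in the same slot.
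3. In the second crowd, $X'$ moves in any interleaving. The relays of the first crowd answer it in the same way.
4. Identically in both crowds, the guards and relays finish their walks.

Since the tallies agree, each relay has taken its marked step in both crowds by the end of phase 3. So phase 4 is well defined, and the two crowds emit the same symbol in every slot.

Now consider a selected occupancy sensor $o$. If no compliant walk visits $R_o$, then quietness keeps $o$ off in both crowds throughout. Otherwise we check the phases in turn.

During phase 1, the crowds have the same multiset of positions. During phases 2 and 3, a guard holds $o$ on. In phase 4, if some compliant walk ends in $R_o$, then a guard has finished there and holds $o$ on. If none does, then no agent of $X$ or $X'$ has finished in $R_o$. The state of $o$ then depends only on $C$, which moves identically in both crowds. ∎

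### B. A zero–one law

Lemma 1 choreographs the compliant agents, but a large random crowd supplies the choreography unaided.

A law $\mu$ on timed compliant walks has *full support* if two conditions hold. Every compliant walk has positive probability. Given the walk, its step times have a density that is positive almost everywhere on the set of increasing sequences in $(0,1)$.

Fix such a $\mu$, and let $P_n$ be the law of the log of $n$ independent $\mu$-agents. Given walks $r_1,\dots,r_t$, schedule their steps according to any fixed joint density. Let $P'_n$ be the law of the log of these walks together with $n-t$ further independent $\mu$-agents. Write $d_{\rm TV}$ for total variation distance.

**Lemma 2.** *Let $\kappa$ be a law on $m$-tuples of timed walks that is absolutely continuous with respect to $\mu^m$. There are numbers $\eta_\kappa(n)\in[0,1]$, tending to zero, with the following property. For every measurable symmetric function $\Phi$ of $n\ge m$ timed walks, the laws of $\Phi$ under $\kappa\otimes\mu^{n-m}$ and under $\mu^n$ are within total variation distance $\eta_\kappa(n)$.*

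*Proof.* Let $f=d\kappa/d\mu^m$. Form $b=\lfloor n/m\rfloor$ disjoint blocks $B_1,\dots,B_b$ of $m$ coordinates. By symmetry, placing the $\kappa$-sample in a uniformly random block does not change the law of $\Phi$. The resulting law on $n$-tuples has density $\frac1b\sum_j f(B_j)$ with respect to $\mu^n$. Take
$$\eta_\kappa(n)=\tfrac12\,\mathbb E_{\mu^n}\Bigl|\tfrac1b\textstyle\sum_j f(B_j)-1\Bigr|.$$
The variables $f(B_j)$ are independent and identically distributed with mean one. So $\eta_\kappa(n)\to0$ by the $L^1$ law of large numbers. ∎

**Theorem 1.** *Fix walks $r_1,\dots,r_t$, a joint density for their step times, and a law $\mu$ of full support.*

*(a) If the walks are not balanced, then no crowd formed by adding compliant walks to them is confusable with a compliant crowd. Moreover, $d_{\rm TV}(P_n,P'_n)=1$ for all $n\ge t$.*

*(b) If they are balanced, then such a confusable crowd exists in every sufficiently large size. Moreover, $d_{\rm TV}(P_n,P'_n)\to0$ as $n\to\infty$.*

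*Proof.* In case (a), the tally test rejects every such crowd and accepts every compliant one.

In case (b), there are compliant walks $u_j,u'_j$ with
$$\sum_{i=1}^t\bigl(\psi(r_i)-\psi(r_0)\bigr)=\sum_{j=1}^h\bigl(\psi(u'_j)-\psi(u_j)\bigr).$$
Let $X=(r_1,\dots,r_t,u_1,\dots,u_h)$. Let $X'$ consist of $t$ copies of $r_0$ and the walks $u'_1,\dots,u'_h$. These crowds have equal size and tally, so Lemma 1 provides a crowd $C$. Adding further compliant agents to $X+C$ and $X'+C$ proves the first assertion.

For the second assertion, call $u_1,\dots,u_h$ and the members of $C$ *helpers*, and let $m$ be their number. Draw the step times $D$ of $r_1,\dots,r_t$. Almost surely they determine an interleaving of these walks. Extend it to an interleaving of $X$ by a fixed rule, and take the script from Lemma 1. The times $D$ fill some of its slots. Draw the remaining slot times uniformly from the nonempty open set of choices that make all slot times increase within $(0,1)$.

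Given $D$, the helpers' step times are distinct coordinates of this uniform vector, so they have a density. By full support, the conditional law $\kappa_D$ of the timed helpers is absolutely continuous with respect to $\mu^m$.

Without conditioning on $D$, the vector of all slot times has a density on the event that any particular script is used, and there are finitely many scripts. The step times of $X'+C$ are distinct coordinates of this vector. Hence the law $\kappa'$ of the timed crowd $X'+C$ is absolutely continuous with respect to $\mu^{t+m}$.

Add the same $n-t-m$ independent $\mu$-agents to both crowds. The two logs are almost surely equal, and we call their common law $Q_n$. Applying Lemma 2 to the first crowd conditionally on $D$, and to the second unconditionally, gives
$$d_{\rm TV}(P'_n,Q_n)\le \mathbb E_D\,\eta_{\kappa_D}(n-t),\qquad d_{\rm TV}(Q_n,P_n)\le\eta_{\kappa'}(n).$$
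Both bounds tend to zero, the first by bounded convergence. ∎

**Corollary 1.** *For $1\le t\le\infty$, a selection is $(\infty,t)$-certifying if and only if no nonempty list of at most $t$ deviant walks is balanced. In that case the tally test decides compliance for every crowd with at most $t$ deviants.*

Thus a selection that works for all crowd sizes still works when its sensors are replaced by unsynchronized symbol counters and two flags per occupancy sensor.

### C. Which itineraries can be certified

Let $H$ be the set of edges used by compliant walks, and let $T$ be the set of their last vertices. The itinerary is *memoryless* if every walk that stays within $H$ and ends in $T$ is compliant.

**Theorem 2.** *If some selection is $(2,2)$-certifying, then the itinerary is memoryless. Conversely, if the itinerary is memoryless and each edge has its own beam, then these beams are $(\infty,\infty)$-certifying.*

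*Proof.* Let $xy$ and $x'y'$ be compliant, where $x$ and $x'$ end at the same vertex. Schedule $x,x'$ before $y,y'$. Exchanging $y$ and $y'$ between the two agents leaves the log unchanged. So, given a $(2,2)$-certifying selection, $xy'$ is compliant.

By induction, every walk within $H$ is a prefix of a compliant walk. Indeed, suppose $xy$ is compliant and $e\in H$ leaves the end of $x$. Exchanging with a compliant walk $x'ey'$ shows that $xey'$ is compliant. If $x$ also ends in $T$, exchange with a compliant walk $x'$ ending at the same vertex, taking $y'$ empty. This shows that $x$ is compliant.

For the converse, the tally gives the number of crossings of each edge. Together with the crowd size, this determines how many agents finish at each vertex. It therefore reveals whether anyone left $H$ or finished outside $T$. ∎

### D. The size of a concealing crowd

A *$t$-witness* is a pair of crowds $(X,X')$ of equal size and tally, where $X'$ is compliant and $X$ consists of quiet walks, at least one and at most $t$ of them deviant. By the tally test and Lemma 1, a $t$-witness exists exactly when $M$ is not $(\infty,t)$-certifying.

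We use the Steinitz lemma in the following form [12]. For any norm on $\mathbb R^d$, vectors of norm at most $c$ that sum to zero can be ordered so that every partial sum has norm at most $cd$.

**Lemma 3.** *If a $t$-witness exists, then there is one in which, for each of the two crowds, the number of agents plus the number of steps is at most $2^{20N}$.*

*Proof.* Divide the walks of a witness into three groups: the deviants of $X$, the rest of $X$, and $X'$. Trace each group in its own copy of $\mathcal P$, closing each walk by a *return arc* to $p_0$. Represent an arc from $p$ to $p'$ by the vector $\mathbf 1_{p'}-\mathbf 1_p\in\mathbb Z^{3N}$.

Partition the occurrences of arcs into *items* as follows.

- Pair each non-silent step of $X$ with a step of $X'$ that has the same symbol.
- Pair the return arcs of $X$ with those of $X'$.
- Leave each silent step alone.

The vector of an item is the sum of the vectors of its arcs, and has $\ell_1$-norm at most 4. The vectors of all the items sum to zero.

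In each nonempty group, choose one return arc and an arborescence rooted at $p_0$ that spans the states visited. Mark the items containing these arcs. At most $3N$ items are marked. Take a smallest collection of items that includes the marked ones and sums to zero, and let $K$ be its size.

In each nonempty group, the surviving arcs are connected and have equal in-degree and out-degree at every state. Cut an Euler tour of them at its return arcs. The resulting walks use only transitions and end states of the original group. So the first group gives quiet deviants, at least one and no more than before, and the other groups give compliant walks. The pairing keeps sizes and tallies equal. We thus have a $t$-witness in which each crowd has at most $K$ agents and steps in total.

Order the $K$ items by the Steinitz lemma. Their partial sums are integer points of $\ell_1$-norm at most $12N$ in dimension $3N$. There are at most $2^{3N}\binom{15N}{3N}\le2^{18N}$ such points. Two equal partial sums must have a marked item between them, since otherwise the intervening items could be removed. Hence $K\le(3N+1)2^{18N}\le2^{20N}$. ∎

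In the constructions below, a *corridor* spelling a word is a directed path, with new interior vertices, whose edges carry the successive letters of that word. Each letter is the event of a beam of the same name. The empty word is spelled by one unlabeled edge.

**Theorem 3.** *For $1\le t\le\infty$, a selection is $(\infty,t)$-certifying if and only if it is $(2^{21N},t)$-certifying. For every $m\ge1$, there is an instance with beams only and $N=O(m)$ in which $S$ is $(n,\infty)$-certifying for all $n<2^m$, but is not $(\infty,1)$-certifying.*

*Proof.* If a $t$-witness exists, Lemmas 3 and 1 give confusable crowds of size at most $2^{20N}+N\le2^{21N}$. We can pad them with compliant agents to reach the stated size. This proves the first claim.

For the second, let separate corridors leave $v_0$. The compliant walks are the complete traversals of the corridors
$$w_i=a_{i-1}a_ia_iz\quad(1\le i\le m),\qquad w_{m+1}=a_mz,\qquad w_{m+2}=z.$$
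One further corridor spells $a_0z$. A two-state DFA recognizes the itinerary by remembering whether the last edge completed a compliant corridor.

The lattice $\Lambda$ contains the unit vector of $a_m$, and hence, successively, those of $a_{m-1},\dots,a_0$. So the deviant walk $a_0z$ is balanced, and $S$ is not $(\infty,1)$-certifying.

Now suppose a crowd of size $n$ with $d\ge1$ deviants is confusable with a compliant crowd. Counting $z$ shows that all its walks are complete. Let $x_i$ be the number of agents on $w_i$ in the compliant crowd, minus that number in the other crowd. Counting $a_0$ gives $x_1=d$. Counting $a_i$ gives $x_{i+1}=-2x_i$ for $1\le i\le m$. Thus $n\ge|x_{m+1}|\ge2^m$. ∎

## V. Hardness of MSSVC

### A. One deviant in a crowd of any size

**Lemma 4.** *Testing whether a selection is $(\infty,1)$-certifying is in coNP. Hence MSSVC$(\infty,1)$ is in $\Sigma_2^p$.*

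*Proof.* Encode the witness of Lemma 3 by the multiplicity of each arc in each of the three groups. Each multiplicity has $O(N)$ bits.

In polynomial time we can check degree balance, connectivity to $p_0$, and the types of the end states. We can also check that the sizes and tallies are equal, that the first group has exactly one return arc, and that every nonempty group has at least one. Quietness is checked using the vertices at which compliant walks pass or end, which graph search in $\mathcal P$ provides. Euler tours turn any encoding that passes these checks into a witness. ∎

We reduce from the following $\Sigma_2^p$-complete problem [13].

> **Decision Problem: Quantified unsatisfiability**
>
> *Input:* A 3-CNF formula $\varphi(x,y)$ with clauses $c_1,\dots,c_m$, where $x=(x_1,\dots,x_d)$.
>
> *Output:* Yes if $\varphi(\alpha,y)$ is unsatisfiable for some $\alpha\in\{0,1\}^d$, and No otherwise.

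**Theorem 4.** *MSSVC$(\infty,1)$ is $\Sigma_2^p$-complete, and testing a given selection is coNP-complete. Hardness holds with beams only, an acyclic world graph, and a single compliant walk.*

*Proof.* Use a beam $z$, a beam $c_j$ for each clause, and beams $g_i^0,g_i^1$ for each $x_i$. Put $w=c_1^3\cdots c_m^3$. The following separate branches leave $v_0$.

- The *planned corridor* spells $wz$. Its complete traversal is the only compliant walk.
- The *forcing corridors* spell $wc_jz$ for each $j$, and $wg_i^0g_i^1z$ for each $i$.
- The *main branch* is a series of choices between parallel corridors, followed by an edge $z$.

The main branch has one choice for each variable. The corridor for the value $b$ spells one letter $c_j$ for each literal occurrence in clause $j$ that this value makes true. For the variable $x_i$, it also spells $g_i^{1-b}$. The branch then has one choice for each clause $j$, among the empty word, $c_j$, and $c_jc_j$.

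Set $k=m+d+1$. Here $\Lambda=\{0\}$. By Corollary 1, a selection is certifying exactly when no deviant has the tally of the planned walk.

A certifying selection must contain $z$, since otherwise a deviant could stop one edge early. Because of the forcing corridors, it must also contain every $c_j$ and at least one of $g_i^0,g_i^1$ for each $i$. Within the budget, it therefore has the form
$$M_\alpha=\{z,c_1,\dots,c_m,g_1^{\alpha_1},\dots,g_d^{\alpha_d}\}.$$

Under $M_\alpha$, a deviant with the planned tally must emit $z$, so it completes a branch. That branch cannot be a forcing corridor, so it is the main branch. The deviant must avoid each $g_i^{\alpha_i}$, which means choosing $x=\alpha$. It can bring the count of $c_j$ to three exactly when its assignment makes some literal of clause $j$ true.

Hence $M_\alpha$ is certifying if and only if $\varphi(\alpha,y)$ is unsatisfiable. Taking $d=0$ gives coNP-hardness of the test, and Lemma 4 gives the upper bounds. ∎

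### B. A crowd of given size

**Theorem 5.** *Fix $t$ with $1\le t\le\infty$, and let $n$ be part of the input, in unary or binary. Testing whether a selection is $(n,t)$-certifying and MSSVC$(n,t)$ are both PSPACE-complete. Hardness holds with beams only.*

*Proof.* To search for confusable crowds, store for each crowd the number of agents in each state of $\mathcal P$. Repeatedly guess either a move of one crowd that leaves no trace in the log, or a move of each crowd with the same effect on the log. Accept when the first crowd has at least one and at most $t$ agents in non-accepting states and the second has none. This takes polynomial space. Savitch's theorem and enumeration of selections give both upper bounds.

For hardness, recall that it is PSPACE-complete to decide whether binary DFAs $A_1,\dots,A_n$ accept a common word [14]. Build the following world.

- For each $i$, an edge $b_i$ leads from $v_0$ to the initial state of a copy of $A_i$, whose transitions are labeled $0_i$ and $1_i$. Each accepting state has an edge $z$ to a sink $f$.
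- A corridor $b_1\cdots b_n$ leads from $v_0$ to a hub. Two closed corridors at the hub spell $0_1\cdots0_n$ and $1_1\cdots1_n$. A corridor $z^n$ leads from the hub to a sink $f'$.

The compliant walks are the empty walk and the walks that end at $f$. Select all the beams.

(⇒) Suppose every $A_i$ accepts $u$. Let one deviant go to the hub, spell $u$ with the closed corridors, and finish at $f'$, while $n-1$ agents stay at $v_0$. The same log arises from $n$ compliant agents taking turns, with agent $i$ reading $u$ in $A_i$.

(⇐) Suppose a crowd of $n$ containing a deviant is confusable with a compliant crowd. Every walk emits at least as many $b$-letters as letters $z$. Equality holds only for compliant walks and walks ending at $f'$. So every deviant ends at $f'$ and emits $n$ $b$-letters.

A compliant crowd emits at most $n$ $b$-letters. Hence there is exactly one deviant, and the other walks in its crowd are empty. In the compliant crowd, exactly one agent enters each $A_i$. Restricting the log to the letters $0_i,1_i$ shows that each $A_i$ accepts the word spelled by the deviant.

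Thus $S$ is $(n,t)$-certifying exactly when there is no common word. A certifying selection exists exactly when $S$ is certifying, so taking $k=|S|$ proves hardness of MSSVC$(n,t)$ as well. ∎

## VI. MSSVC via Linear Programming

When the number of deviants is unrestricted, any list of deviations may be repeated. This lets us replace the lattice by its linear span.

**Theorem 6.** *Whether a selection is $(\infty,\infty)$-certifying can be decided in polynomial time, and MSSVC$(\infty,\infty)$ is NP-complete.*

*Proof.* We first compute generators of $\Lambda$. Call a state of $\mathcal P$ *useful* if it lies on the path of a compliant walk. For each useful $p$, fix a shortest walk $x_p$ reaching it. Take the vectors

- $\psi(x_p)+\psi(e)-\psi(x_{p'})$, for each transition $p\xrightarrow{e}p'$ between useful states;
- $\psi(x_p)-\psi(r_0)$, for each accepting state $p$.

Each is a difference of tallies of compliant walks. For the first kind, append to both walks the same accepting continuation from $p'$. Along any compliant walk $r$, these vectors telescope to $\psi(r)-\psi(r_0)$. So they generate $\Lambda$, and we denote them by $g_j$.

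Next we build a weighted digraph $Z$. Start with $\mathcal P$, and delete each state whose vertex lies in a selected occupancy region that no compliant walk visits. Give each remaining transition on $e$ the weight $\psi(e)$. Add a return arc to $p_0$, of weight $-\psi(r_0)$, from each remaining non-accepting state whose vertex satisfies the end condition for quiet walks.

Cutting at return arcs turns a closed walk that contains one into a nonempty list of quiet deviants, and conversely. The weight of the closed walk is the sum in Definition 3. Every integer vector in the span of $\Lambda$ has a positive multiple in $\Lambda$. By Corollary 1, therefore, $M$ fails to certify exactly when $Z$ has a closed walk that contains a return arc and has weight in that span. Call such a closed walk *bad*.

Write $w(a)$ for the weight of arc $a$, and consider the following linear program.

> Maximize $\sum_a s_a$, subject to:
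>
> - $0\le s_a\le1$ and $s_a\le f_a$, for each arc $a$;
> - $\sum_{a\text{ entering }p}f_a=\sum_{a\text{ leaving }p}f_a$, for each state $p$;
> - $\sum_a f_a\,w(a)=\sum_j y_j\,g_j$, with the $y_j$ unrestricted.

The feasible flows $f$ form a cone. So an optimum has $s_a=1$ on the arcs used by some feasible flow, and $s_a=0$ on the others. Delete the arcs with $s_a=0$, and then delete the arcs outside the strongly connected component of $p_0$. Repeat until no arc is deleted. The number of rounds is at most one more than the number of arcs.

No arc of a bad walk is ever deleted. Its multiplicities form a feasible flow, and it passes through $p_0$.

Conversely, suppose a return arc survives. The final graph is strongly connected, and the final optimum gives a rational flow that is positive on all its arcs. Scale this flow to integers and take an Euler tour. The result is a bad walk. Hence $M$ is certifying exactly when no return arc survives.

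This places MSSVC$(\infty,\infty)$ in NP. For hardness we reduce from set cover [15], as in [1]. Take one vertex, a beam for each set, and a loop for each element, labeled with the beams of the sets that contain it. Let only the empty walk be compliant. A selection is certifying exactly when no loop is silent, that is, when the selected sets form a cover. ∎

## VII. Case Studies

### A. Case study 1: An inspection round

The hardness proof of [1] uses a hallway with rooms along it. The planned walk goes down the hallway and visits each room once, in order. Give each hallway door its own beam and each room its own occupancy sensor. This selection certifies a single agent.

In a crowd it fails. The walk that skips a room is quiet and has the planned tally. By Theorem 1, it is asymptotically undetectable in a random crowd of full support.

Now give each room door its own beam as well. The floor plan is a tree, and the planned walk is the only one that crosses every hallway door once and every room door twice. The beams are therefore $(\infty,1)$-certifying.

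Against two deviants, no choice of sensors succeeds, because the itinerary is not memoryless. One agent can visit a room twice while another skips it.

### B. Case study 2: Counting laps

Suppose agents travel around a one-way ring, and each must cross a particular door an even number of times. With one beam on that door, $\Lambda=2\mathbb Z$. A single parity bit then exposes a lone deviant in a crowd of any size. Two deviants are always balanced, however. This is the gap between the lattice and its span that separates Theorem 4 from Theorem 6.

## VIII. Conclusion

For anonymous traversal and occupancy sensors, validating an itinerary in crowds of all sizes reduces exactly to a test on counts and occupancy flags. Under the stated assumptions on random crowds, a fixed deviation that passes this test is asymptotically invisible to every other test. The characterization also gives the complexity of sensor selection against one deviant and against arbitrarily many, and a single-exponential bound on the crowd needed for concealment.

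Our model lets agents move at any speed and lets rooms hold any number of them. Speed limits or room capacities can make the script of Lemma 1 infeasible. How much information they restore to the order of the readings remains open.
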